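# A Short Proof of Superconvergence for a Bilinear Optimal Control Problem under a Second-Order Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the super-close and superconvergence estimates of Yang, Chang and Liu for a bilinear elliptic control problem on a convex polygon. The state and co-state are approximated by linear elements on a shape-regular mesh of size $h$, and the control by piecewise constants on a second mesh of size $h_U$. As in the original analysis, the derivative of the cost is assumed to be strongly monotone near the exact control, and the discrete controls are assumed to converge to that control. The state, the co-state and the post-processed control then have $L^2$-errors of order $h^2+h_U^2$. The proof rests on one negative-norm inequality, obtained by comparing averages over elements with averages over discs. It needs no assumption on the boundary of the active set or on the elements that this boundary crosses.

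## 1. Introduction

A piecewise constant approximation of an optimal control is in general only first-order accurate. For linear-quadratic problems, Meyer and Rösch [7] found that second order is recovered by inserting the discrete co-state into the projection formula for the control. Yang, Chang and Liu [10] obtained such a result for a bilinear problem, with separate meshes for the state and the control. Post-processing for bilinear state equations was also analysed by Kröner and Vexler [5]. For semilinear and boundary control problems, see [1, 6, 9].

The difficulty is that the optimal control has a kink along the boundary of the active set. The method of [7] separates the elements crossed by this boundary from the others, assumes that their total area is $O(h_U)$, and estimates the two groups differently. The proof in [10] assumes in addition that the boundary is piecewise smooth and of finite length, and uses a projection onto it and a trace inequality.

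In this paper all elements are treated alike. Write $t^+=\max\{t,0\}$ and let $\pi$ denote averaging over the control elements. We show that
$$
\|\varphi^+-(\pi\varphi)^+\|_{H^{-1}(\Omega)}\le Ch_U^2\|\varphi\|_{H^2(\Omega)}\qquad\forall\,\varphi\in H^2(\Omega). \tag{1.1}
$$
Under the monotonicity condition used in [10], and for discrete controls converging to the exact one, (1.1) and a short stability argument give the main results of that paper. These are its super-close Theorems 5.1 and 5.2, its $L^2$-estimates in Theorems 4.3 and 6.1, and its superconvergence Theorem 6.3. We use no hypothesis on the active set, no $W^{1,\infty}$ regularity, no maximum-norm finite element estimate and no convexity property of the discrete cost.

Post-processing, and its analysis through a super-close comparison function, are due to [7]. Our stability step is the usual combination of two projection inequalities, as in [4] and [10, (5.14)], and Section 4 is standard finite element theory. What we add is (1.1) and its proof, which we have not seen elsewhere.

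Sections 2 and 3 introduce the problem and its discretization. Section 4 contains the a priori estimates for a given control. The super-close results are proved in Section 5, and superconvergence is deduced in Section 6.

## 2. Optimal Control Problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, $V=H^1_0(\Omega)$ and $K=\{v\in L^2(\Omega):v\ge0\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_m$ for the norm of $H^m(\Omega)$, and
$$
\|\psi\|_{-1}=\sup\{(\psi,w):w\in V,\ \|w\|_1=1\}.
$$
Hölder's inequality and the embeddings $H^1\subset L^8$, $H^2\subset L^\infty$ give
$$
\|zw\|+\|zw\|_{L^4}\le C\|z\|_1\|w\|_1,\qquad \|zw\|_m\le C\|z\|_2\|w\|_m\quad(m=0,1,2). \tag{2.1}
$$
We put $t^-=(-t)^+$, and recall that replacing $w$ by $w^+$ or $|w|$ does not increase its $H^1$-norm.

Let $\alpha>0$ and $f,y_d\in L^2(\Omega)$, and let $A\in W^{1,\infty}(\Omega)^{2\times2}$ be symmetric and uniformly positive definite. The symmetric forms
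$$
a_v(z,w)=(A\nabla z,\nabla w)+(vz,w)
$$
are coercive on $V$, uniformly in $v\in K$. The state $y(v)\in V$ and co-state $p(v)\in V$ are defined by
$$
a_v(y(v),w)=(f,w),\qquad a_v(p(v),w)=(y(v)-y_d,w)\qquad\forall\,w\in V, \tag{2.2}
$$
and we set $g(v)=\alpha^{-1}y(v)p(v)$. The control problem is
$$
\min_{v\in K}J(v),\qquad J(v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\alpha2\|v\|^2 .
$$

By (2.1), $v\mapsto a_v$ is a continuous affine map from $L^2(\Omega)$ to the bounded forms on $V$. Since inversion of operators is smooth, $J$ is smooth in an $L^2$-neighbourhood of $K$. The derivative $z=y'(v)\psi$ solves $a_v(z,w)=-(\psi y(v),w)$, and the choice $w=p(v)$ yields
$$
J'(v)=\alpha\,(v-g(v)). \tag{2.3}
$$
Hence the optimality condition $(J'(u),v-u)\ge0$ for all $v\in K$ reads
$$
u=g^+,\qquad\text{where}\quad y=y(u),\quad p=p(u),\quad g=g(u). \tag{2.4}
$$

We fix a solution $u$ of (2.4). The error estimates require the following second-order condition.

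**Condition (H).** There are $\varepsilon,c_0>0$ such that
$$
c_0\|v-w\|^2\le(J'(v)-J'(w),v-w)
$$
for all $v,w\in K$ with $\|v-u\|\le\varepsilon$ and $\|w-u\|\le\varepsilon$.

**Remark 2.1.** Since $J''$ is continuous, integration along the segment from $w$ to $v$ shows that (H) holds whenever $J''(u)$ is coercive on $L^2(\Omega)$.

Condition (H) is inequality (4.21) of [10], restricted to $K$. It appears there in the conditionally worded Lemma 4.3. It is not repeated in the theorems quoted above, but their proofs all depend on it.

It has to be read as an assumption, because it does not follow from (2.4). To see this, let $\phi$ be a Dirichlet eigenfunction of $-\operatorname{div}(A\nabla\,\cdot)$ with eigenvalue $\mu$ and $\|\phi\|=1$. Take $f=\mu\phi$ and $y_d=\lambda\phi$ with $\lambda>1$. Then $u=0$ solves (2.4), with $y=\phi$ and $p=(1-\lambda)\phi/\mu$. For constant controls $t\ge0$,
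$$
J(t)=\tfrac12\Big(\frac{\mu}{\mu+t}-\lambda\Big)^2+\tfrac\alpha2|\Omega|t^2,
$$
which is strictly concave near $t=0$ when $\lambda$ is large.

## 3. Finite Element Approximation

Let $T^h$ belong to a shape-regular family of conforming triangulations of $\Omega$, with maximal diameter $h$. Let $V^h\subset V$ be the corresponding space of continuous piecewise linear functions. Let $T^h_U$ be any partition of $\Omega$ into triangles, with maximal diameter $h_U$. No relation between the two meshes is assumed. The $L^2$-projection onto piecewise constants is given by
$$
(\pi\psi)|_\tau=\frac1{|\tau|}\int_\tau\psi,\qquad\tau\in T^h_U .
$$

For $v\in K$, define $y_h(v),p_h(v)\in V^h$ by
$$
a_v(y_h(v),w)=(f,w),\qquad a_v(p_h(v),w)=(y_h(v)-y_d,w)\qquad\forall\,w\in V^h, \tag{3.1}
$$
and set $g_h(v)=\alpha^{-1}y_h(v)p_h(v)$. The discrete problem is to minimize $\frac12\|y_h(v)-y_d\|^2+\frac\alpha2\|v\|^2$ over the piecewise constant $v\in K$. As in Section 2, its optimality condition is
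$$
u_h=(\pi g_h)^+,\qquad\text{where}\quad y_h=y_h(u_h),\quad p_h=p_h(u_h),\quad g_h=g_h(u_h). \tag{3.2}
$$

We shall use three classical results.

**(F1)** *Poincaré's inequality on convex sets* [8]. For $w\in H^1(\Omega)$, we have $\|w-\pi w\|\le h_U\|\nabla w\|$. By duality, $\|\psi-\pi\psi\|_{-1}\le h_U\|\psi\|$ for $\psi\in L^2(\Omega)$.

**(F2)** *Regularity on convex domains* [3, Theorem 3.2.1.2]. If $z\in V$ and $\operatorname{div}(A\nabla z)\in L^2(\Omega)$, then $\|z\|_2\le C\|\operatorname{div}(A\nabla z)\|$.

**(F3)** *The Céa and Aubin–Nitsche estimates* [2, Section 3.2]. Let $b$ be a bounded, coercive, symmetric form on $V$. Suppose that for each $r\in L^2(\Omega)$ the solution $z\in V$ of $b(z,\cdot)=(r,\cdot)$ satisfies $\|z\|_2\le C_1\|r\|$. Then its Galerkin approximation $z_h\in V^h$ satisfies
$$
\|z-z_h\|_m\le Ch^{2-m}\|r\|\qquad(m=0,1).
$$
The constant depends on $b$ only through $C_1$ and the continuity and coercivity constants.

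From now on, $C$ depends only on $\Omega,A,f,y_d,\alpha,c_0$ and the shape regularity of $T^h$.

## 4. A Priori Estimates

We shall compare $u_h=(\pi g_h)^+$ with
$$
u^*=(\pi g)^+ .
$$
By coercivity, $y(v),p(v),y_h(v),p_h(v)$ are bounded in $V$, uniformly in $v\in K$ and $h$. By (2.1), $g(v)$ and $g_h(v)$ are therefore bounded in $L^4(\Omega)$ by a constant $R$ depending only on the data. Neither averaging nor taking the positive part increases the $L^4$-norm, so
$$
u,\ u_h,\ u^*\in K_R:=\{v\in K:\|v\|_{L^4}\le R\}.
$$

**Lemma 4.1.** *For $v\in K_R$ and $m=0,1$,*
$$
\|y(v)\|_2+\|p(v)\|_2+\|g(v)\|_2\le C, \tag{4.1}
$$
$$
\|y(v)-y_h(v)\|_m+\|p(v)-p_h(v)\|_m\le Ch^{2-m},\qquad\|g(v)-g_h(v)\|\le Ch^2, \tag{4.2}
$$
$$
\|y(v)-y\|_1+\|p(v)-p\|_1+\|g(v)-g\|\le C\|v-u\|_{-1}. \tag{4.3}
$$

*Proof.* If $a_v(z,\cdot)=(r,\cdot)$ on $V$, then $\|vz\|\le R\|z\|_{L^4}\le C\|r\|$, so $\|z\|_2\le C\|r\|$ by (F2). Together with (2.1), this proves (4.1). It also shows that (F3) applies to $a_v$, uniformly in $v\in K_R$.

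Put $e_y=y_h(v)-y(v)$ and $e_p=p_h(v)-p(v)$. The bound for $e_y$ in (4.2) is (F3). By coercivity, $p_h(v)$ differs from the Galerkin approximation of $p(v)$ by at most $C\|e_y\|$ in $V$, which gives the bound for $e_p$. The last bound in (4.2) follows from (2.1) and
$$
\alpha\,(g_h(v)-g(v))=y(v)e_p+p(v)e_y+e_ye_p .
$$

Finally, for $w\in V$,
$$
a_v(y(v)-y,w)=(u-v,yw),\qquad a_v(p(v)-p,w)=(u-v,pw)+(y(v)-y,w).
$$
Here $yw,pw\in V$, and $\|yw\|_1+\|pw\|_1\le C\|w\|_1$ by (2.1) and (4.1). Coercivity now bounds the first two terms of (4.3), and (2.1) bounds the third. $\square$

## 5. Superconvergence Analysis

Let $(y_h,p_h,u_h)$ be a solution of (3.2) such that
$$
\|u-u_h\|\le\varepsilon,\qquad h_U\|\nabla g\|\le\varepsilon, \tag{5.1}
$$
with $\varepsilon$ as in (H). In the setting of [10], where $u_h\to u$ in $L^2(\Omega)$ as the meshes are refined, (5.1) holds on all sufficiently fine meshes.

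### 5.1. Super-close result for $u$

Our argument uses only $u^*$. To recover the statement of [10], we also recall the comparison function used there. Let $G^h$ be the union of the control elements on which either $u>0$ throughout or $u=0$ throughout, and put
$$
\tilde u=\begin{cases}\pi u&\text{in }G^h,\\ 0&\text{outside }G^h,\text{ where }u_h=0,\\ \pi g&\text{outside }G^h,\text{ where }u_h>0.\end{cases}
$$

**Theorem 5.1.** *Let $u$ and $u_h$ solve (2.4) and (3.2), and assume (H) and (5.1). Then*
$$
\|u_h-u^*\|+\|u_h-u\|_{-1}+\|g_h-g\|+\|u_h-\tilde u\|\le C(h^2+h_U^2). \tag{5.2}
$$

In [10, (5.3)] the bound for $u_h-\tilde u$ is written with a single mesh size. The proof given there produces both $h^2$ and $h_U^2$; see [10, (5.6) and (5.15)]. We keep both terms, as the subsequent theorems of [10] do. For comparable mesh sizes there is no difference.

The proof needs one lemma, which does not involve the control problem.

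**Lemma 5.1.** *There is a constant $C$, depending only on $\Omega$, such that*
$$
\|\varphi^+-(\pi\varphi)^+\|_{-1}\le Ch_U^2\|\varphi\|_2\qquad\forall\,\varphi\in H^2(\Omega).
$$

*Proof.* Write $\delta=h_U$. Extend $\varphi$ to $\mathbb R^2$ with $\|\varphi\|_{H^2(\mathbb R^2)}\le C\|\varphi\|_2$; see [3, Theorem 1.4.3.1]. Elements of $V$ and functions of the form $\pi\psi$ are extended by zero.

Let $M_r\psi(x)$ be the mean of $\psi$ over the disc $B(x,r)$. The Fourier multiplier of $M_r$ is the mean of $\cos(x\cdot\xi)$ over $|x|<r$. Since $0\le1-\cos t\le|t|^k$ for $k=1,2$, Plancherel's theorem gives
$$
\|\psi-M_r\psi\|_{H^{s-k}(\mathbb R^2)}\le r^k\|\psi\|_{H^s(\mathbb R^2)}\qquad(k=1,2). \tag{5.3}
$$
Every element that meets $B(x,\delta)$ lies in $B(x,2\delta)$, and $\pi$ preserves integrals over elements. Hence, with $N=M_{2\delta}$,
$$
M_\delta\pi\psi\le4N\psi\qquad\text{if }\psi\ge0. \tag{5.4}
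$$

Put $e=\varphi^+-(\pi\varphi)^+$ in $\Omega$ and $d=\pi e$. Then $\|d\|\le\|e\|\le\|\varphi-\pi\varphi\|\le\delta\|\varphi\|_1$. By (F1) and (5.3) with $s=0$, $k=1$,
$$
\|e-M_\delta d\|_{-1}\le\|e-\pi e\|_{-1}+\|d-M_\delta d\|_{-1}\le2\delta^2\|\varphi\|_1. \tag{5.5}
$$

It remains to estimate $M_\delta d$. Since $s-(s-t)^+=\min\{s,t\}$, both $T=\pi$ and $T=N$ satisfy
$$
T(\varphi^+)-(T\varphi)^+=\min\{T(\varphi^+),T(\varphi^-)\}.
$$
For $T=\pi$ the left-hand side is $d$, so $0\le d\le\pi(\varphi^\pm)$. Applying (5.4) and then the identity for $T=N$, we obtain
$$
0\le\tfrac14M_\delta d\le N(\varphi^+)-(N\varphi)^+\le\big(N(\varphi^+)-\varphi^+\big)+|\varphi-N\varphi| .
$$
Multiply by $|w|$, where $w\in V$, and integrate. Use (5.3) with $k=2$, taking $s=1$ for $\varphi^+$ and $s=2$ for $\varphi$. This gives
$$
|(M_\delta d,w)|\le(M_\delta d,|w|)\le16\,\delta^2\big(\|\varphi^+\|_{H^1(\mathbb R^2)}+\|\varphi\|_{H^2(\mathbb R^2)}\big)\|w\|_1\le C\delta^2\|\varphi\|_2\|w\|_1 .
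$$
Together with (5.5), this proves the lemma. $\square$

*Proof of Theorem 5.1.* Since $u-u^*=g^+-(\pi g)^+$, it follows from (F1), Lemma 5.1 and (4.1) that
$$
\|u-u^*\|\le h_U\|\nabla g\|,\qquad\|u-u^*\|_{-1}\le Ch_U^2. \tag{5.6}
$$
In particular, by (5.1), condition (H) applies to the pair $u_h,u^*$.

Let $\theta=u_h-u^*=(\pi g_h)^+-(\pi g)^+$. The inequality $(s^+-t^+)^2\le(s-t)(s^+-t^+)$ and the identity $\pi\theta=\theta$ give $\|\theta\|^2\le(g_h-g,\theta)$. Hence, by (H), (2.3), (4.2) and (4.3),
$$
\begin{aligned}
\frac{c_0}{\alpha}\|\theta\|^2&\le\|\theta\|^2-(g(u_h)-g(u^*),\theta)\\
&\le(g_h(u_h)-g(u_h),\theta)+(g(u^*)-g,\theta)\\
&\le C\big(h^2+\|u^*-u\|_{-1}\big)\|\theta\| .
\end{aligned}
$$
With (5.6), this bounds the first two terms of (5.2). For the third, (4.2) and (4.3) give
$$
\|g_h-g\|\le\|g_h(u_h)-g(u_h)\|+\|g(u_h)-g\|\le C\big(h^2+\|u_h-u\|_{-1}\big).
$$

For the last term it suffices to show that $|u_h-\tilde u|\le|\pi(g_h-g)|$ on each element. On an element of $G^h$ the function $g$ does not change sign, so $\tilde u=(\pi g)^+$ and the inequality holds. On any other element, $u_h-\tilde u$ equals either $0$ or $\pi(g_h-g)$. $\square$

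The triangle inequality, (5.2) and (5.6) also give the a priori estimate of [10, Theorem 4.3] for the control:
$$
\|u-u_h\|\le C(h^2+h_U). \tag{5.7}
$$

### 5.2. Super-close results for $y$ and $p$

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1,*
$$
\|y_h-y_h(u)\|_1+\|p_h-p_h(u)\|_1\le C(h^2+h_U^2).
$$

*Proof.* By (3.1), for $w\in V^h$,
$$
\begin{aligned}
a_{u_h}(y_h-y_h(u),w)&=(u-u_h,y_h(u)w),\\
a_{u_h}(p_h-p_h(u),w)&=(u-u_h,p_h(u)w)+(y_h-y_h(u),w).
\end{aligned}
$$
By (2.1), Lemma 4.1, (5.2) and (5.7),
$$
\begin{aligned}
|(u-u_h,y_h(u)w)|&\le\|u-u_h\|_{-1}\|yw\|_1+\|u-u_h\|\,\|(y_h(u)-y)w\|\\
&\le C\big(h^2+h_U^2+(h^2+h_U)h\big)\|w\|_1\le C(h^2+h_U^2)\|w\|_1 .
\end{aligned}
$$
The same estimate holds with $p$ in place of $y$. Take $w=y_h-y_h(u)$ in the first equation and then $w=p_h-p_h(u)$ in the second. The result follows by coercivity. $\square$

## 6. Superconvergence Result for $u$ and $L^2$-Norm Error Estimates

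We conclude with Theorems 6.1 and 6.3 of [10]. The bounds for $y$ and $p$ also contain the remaining part of its Theorem 4.3.

**Theorem 6.1.** *Let $(y,p,u)$ and $(y_h,p_h,u_h)$ solve (2.4) and (3.2), and assume (H) and (5.1). Define the post-processed control by $\hat u_h=\max\{0,\alpha^{-1}y_hp_h\}$. Then*
$$
\|u-\hat u_h\|+\|y-y_h\|+\|p-p_h\|\le C(h^2+h_U^2).
$$

*Proof.* We have $|u-\hat u_h|=|g^+-g_h^+|\le|g-g_h|$. Inserting $y(u_h)$ and $p(u_h)$ and using (4.2) and (4.3), we also have
$$
\|y-y_h\|+\|p-p_h\|\le C\big(\|u-u_h\|_{-1}+h^2\big).
$$
Now apply (5.2). $\square$

**Remark 6.1.** The maximum-norm and gradient recovery results in [10, Theorems 6.2 and 6.4] are further applications of the super-close estimates. They require additional smoothness and additional facts about the finite element spaces, and we do not reprove them here.

## References

[1] E. Casas, K. Chrysafinos and M. Mateos, Error estimates for the discretization of bilinear control problems governed by semilinear elliptic PDEs, preprint, 2024.

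[2] P.G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[3] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[4] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.*, **30** (2005), 45–61.

[5] A. Kröner and B. Vexler, A priori error estimates for elliptic optimal control problems with a bilinear state equation, *J. Comput. Appl. Math.*, **230** (2009), 781–802.

[6] K. Krumbiegel and J. Pfefferer, Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations, arXiv:1311.6282.

[7] C. Meyer and A. Rösch, Superconvergence properties of optimal control problems, *SIAM J. Control Optim.*, **43** (2004), 970–985.

[8] L.E. Payne and H.F. Weinberger, An optimal Poincaré inequality for convex domains, *Arch. Rational Mech. Anal.*, **5** (1960), 286–292.

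[9] M. Winkler, Error estimates for the finite element approximation of bilinear boundary control problems, arXiv:1901.03612.

[10] D. Yang, Y. Chang and W. Liu, A priori error estimate and superconvergence analysis for an optimal control problem of bilinear type, *J. Comput. Math.*, **26** (2008), 471–487.
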